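# An Information Limit for Event-based Diffusion LMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** In event-based diffusion LMS, a silent node keeps averaging with stale values and gradually erases the data it has not reported. We ask how much of this loss a triggering rule can prevent. We consider Gaussian data, constant step sizes, any network, and any rule that sees the noise only through the node's current intermediate estimate and past broadcasts. Let a node have self-weight $1-\epsilon$ and a low triggering rate $r$, and put $L=1+\log(\epsilon/r)$. In fixed dimension and for small step sizes, a broadcast carries on average the Fisher information of at most $O(L/\epsilon+L^2)$ samples. An innovation threshold attains this order for small step sizes and a network started at the true parameter. For identical nodes with positive self-weights tracking a slow random walk, we deduce a lower bound on the steady-state mean-square deviation (MSD) for all step sizes. With symmetric weights and a common self-weight, periodic broadcasting matches it up to logarithmic factors. In that setting, the MSD can stay within a constant factor of that of full diffusion if and only if $r$ is at least of order $\epsilon$.

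## I. Introduction

Diffusion strategies estimate a common parameter over a network by alternating local LMS updates with neighborhood averaging [2]. To save energy, Wang, Tay and Hu [1] introduced the event-based adapt-then-combine (EB-ATC) strategy. Each node combines its own fresh intermediate estimate with the values its neighbors last broadcast, and transmits only when a triggering condition holds. They bound the MSD from above in terms of the threshold and leave the analysis of the triggering rate open.

The later guarantees that we know for such algorithms are also upper bounds. He et al. [3] obtain convergence with a vanishing communication rate when the weight on stale values decays with the step size. Zhai et al. [4] keep the weights constant and bound the error of event-triggered gossip in terms of its thresholds. In statistics, level-triggered samples of an accumulated sufficient statistic can be asymptotically efficient at a vanishing rate [5], [6]. Censoring has been studied for independent observations [7], and Fisher information has been bounded for messages with few bits [8]. These results do not limit EB-ATC, whose messages are unquantized vectors taken at data-dependent times from a recursion with memory.

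That memory is short. While node $k$ is silent, every combination step multiplies its unreported data by the self-weight $a_{kk}<1$. A clock cannot avoid this loss. A triggering rule might, because it watches the estimate and because silence is itself informative. *How much can the best rule save from being forgotten?*

In this paper, we answer this question for Gaussian data and constant step sizes. The rule may depend on the current intermediate estimate, all past broadcasts and all regressors.

- Theorem 1 bounds the Fisher information on every network, with absolute constants. One form covers small step sizes. A slightly weaker form covers step sizes up to a standard LMS stability bound.
- Theorem 2 shows that the first form has the right order in the rate and the self-weight, for fixed dimension, small step sizes and initialization at the true parameter.
- Theorem 3 turns the bound into an MSD floor for identical nodes with positive self-weights and a slowly drifting parameter. For symmetric weights with a common self-weight and fixed dimension, Proposition 1 matches the floor up to logarithmic factors.

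The proof splits the score into short perturbations of the noise whose effect on the node's state returns exactly to zero. Such a perturbation leaves no trace while the node is silent. Cancelling a perturbation by steering the noise is a familiar device in stochastic dynamics [9]. Bounding a conditional score through its tails follows [8], and the passage to MSD is the van Trees argument [10].

Section II gives the model, and Section III defines the rules and their information. Section IV states the results, Section V gives an example, and Section VI concludes. Proofs are in the appendices.

*Notations.* We write $\|\cdot\|$ for the Euclidean or operator norm, $\|\cdot\|_F$ for the Frobenius norm, and $\preceq$ for the semidefinite order. Logarithms are natural and $\log^+=\max\{\log,0\}$. The letters $c,C$ denote positive absolute constants that may change between lines.

## II. Data Models and Preliminaries

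### A. Network and Data Model

There are $N$ nodes and fixed weights $a_{\ell k}\ge0$ with $\sum_\ell a_{\ell k}=1$. We put $A=[a_{\ell k}]$ and assume $\epsilon_k=1-a_{kk}>0$. At time $i\ge1$, node $k$ observes $u_k(i)\in\mathbb R^M$ and
$$d_k(i)=u_k(i)^{\mathsf T}w^\circ(i)+v_k(i).$$

**Assumption 1.** The regressors $u_k(i)\sim\mathcal N(0,R_k)$, with $R_k\succ0$, and the noises $v_k(i)\sim\mathcal N(0,\sigma_k^2)$, with $\sigma_k>0$, are mutually independent. They are independent of the path $w^\circ(\cdot)$, which may be constant, time-varying or random.

### B. The EB-ATC Strategy

Let $\gamma_k(i)=1$ if node $k$ broadcasts at time $i$, and $\gamma_k(i)=0$ otherwise. With constant step sizes $\mu_k>0$ and deterministic initial values, the strategy of [1] is
$$
\begin{aligned}
\psi_k(i)&=w_k(i-1)+\mu_ku_k(i)\big(d_k(i)-u_k(i)^{\mathsf T}w_k(i-1)\big),\\
\bar\psi_k(i)&=\gamma_k(i)\psi_k(i)+(1-\gamma_k(i))\bar\psi_k(i-1),\\
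w_k(i)&=a_{kk}\psi_k(i)+\sum_{\ell\ne k}a_{\ell k}\bar\psi_\ell(i).
\end{aligned}\tag{1}
$$
When every node always broadcasts, this is the ATC strategy of [2].

## III. Triggering Rules and Their Information

Let $\mathcal U$ be the $\sigma$-field generated by all regressors and any independent random seeds. Let $\mathcal H(i)$ list $(\gamma_\ell(j),\bar\psi_\ell(j))$ for all $\ell$ and all $j\le i$.

A rule is **admissible** if each $\gamma_k(i)$ is a measurable function of $\psi_k(i)$, $\mathcal H(i-1)$ and $\mathcal U$. This includes the rule $\|\psi_k(i)-\bar\psi_k(i-1)\|_{Y_k}^2>\delta_k(i)$ of [1], for any thresholds and weighting matrices. It also includes periodic and randomized rules.

The **record** at time $t$ consists of $\mathcal U$, $\mathcal H(t)$ and $\psi_1(t),\dots,\psi_N(t)$. It determines every $w_k(t)$. Let $\mathcal O$ be the $\sigma$-field generated by the record and $w^\circ(\cdot)$.

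Fix a window $\{t-T+1,\dots,t\}$ with $T\le t$, and deterministic numbers $\omega_i\in[0,1]$ on it. The score for the perturbation $w^\circ(i)\mapsto w^\circ(i)+\omega_ih$ and the information in the record are
$$
S=\sum_kS_k,\qquad S_k=\sigma_k^{-2}\sum_{i=t-T+1}^t\omega_iu_k(i)v_k(i),\qquad J=\mathbb E\big[\mathbb E[S|\mathcal O]\,\mathbb E[S|\mathcal O]^{\mathsf T}\big].
$$
For a constant deterministic parameter, $T=t$ and $\omega\equiv1$, the matrix $J$ is the usual Fisher information of the record. Each sample at node $k$ then contains information $R_k/\sigma_k^2$.

We call $r_k$ a **budget** for node $k$ if
$$1+\sum_{i=t-T+1}^t\mathbb E\gamma_k(i)\le r_kT.$$
The extra message accounts for $\psi_k(t)$. Finally, put
$$
\tau_k=M+\frac1{\epsilon_k},\qquad L_k=1+\log^+\frac1{r_k\tau_k},\qquad L_k'=1+\log^+\frac1{r_k}.
$$

## IV. Performance Analysis

### A. Perturbation Recursion Model

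Fix a node $k$ and write
$$a=a_{kk},\qquad D=\mu_kR_k,\qquad \xi_j=R_k^{-1/2}u_k(j),\qquad \nu_j=v_k(j)/\sigma_k.$$
Add an input sequence $W$ to $\nu$ while holding the neighbors' broadcasts fixed. By (1), $\psi_k(j)$ changes by $\mu_k\sigma_kR_k^{1/2}y_j$, where
$$
y_j=a(I-\xi_j\xi_j^{\mathsf T}D)y_{j-1}+\xi_jW_j.\tag{2}
$$
We call $W$ **closed** on an interval $\{i_0+1,\dots,i_1\}$ if it is supported there and steers $y_{i_0}=0$ to $y_{i_1}=0$. Let $\mathcal F_j$ be generated by $\mathcal U$, $w^\circ(\cdot)$, all noises of the other nodes, and $\nu_1,\dots,\nu_j$.

**Lemma 1.** Let Assumption 1 hold and let the rule be admissible. Let $W$ be a square-integrable, $\mathcal U$-measurable input supported on an interval $\{i_0+1,\dots,i_1\}$ of the window. Suppose that on an event $\mathcal D\in\mathcal U$ it is closed and $\|W\|^2\le\Omega$. Let $\kappa$ be the expected number of broadcasts of node $k$ in the interval. Then there is an $\mathcal F_{i_1}$-measurable $Y$ such that
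$$\mathbb E[Y|\mathcal F_{i_0}]=0,\qquad \mathbb E[Y|\mathcal O]=\mathbb E[\langle W,\nu\rangle|\mathcal O],$$
and, for every $\alpha\in(0,1]$,
$$
\mathbb EY^2\le8\Omega\big(\kappa\log(1/\alpha)+\alpha\big)+\mathbb E\big[\|W\|^2\mathbf 1_{\mathcal D^c}\big].
$$

*Proof.* See Appendix A.

### B. Information Analysis

**Theorem 1 (Information Bound).** Under Assumption 1, every admissible rule with budgets $r_k$ satisfies
$$
J\preceq T\sum_k\eta_k\frac{R_k}{\sigma_k^2}.
$$
For each node one may take $\eta_k=1$, or either of the following values when its condition holds:

- (a) $\eta_k=Cr_kL_k(\tau_k+L_k)$, if $\mu_k\|R_k\|_F(\tau_k+L_k)\le1/1200$;
- (b) $\eta_k=Cr_kL_k'(M+L_k'/\epsilon_k)$, if $\mu_k(M+2)\lambda_{\max}(R_k)\le2$.

The statement also holds with any $\epsilon_k\in(0,1-a_{kk}]$ in place of $1-a_{kk}$.

*Proof.* See Appendix B.

The ratio $\eta_k/r_k$ bounds the number of samples that one broadcast is worth, including the information in its timing and in all silences. For $R_k\propto I$, the condition in (b) is the mean-square stability range of stand-alone LMS, with its endpoint.

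To show that (a) is sharp, we use an innovation threshold, in the spirit of [11]. Let $\hat\psi_k(1)=w_k(0)$ and
$$\hat\psi_k(i+1)=a_{kk}\hat\psi_k(i)+\sum_{\ell\ne k}a_{\ell k}\bar\psi_\ell(i).$$
Node $k$ broadcasts if and only if $i$ is a multiple of $\lceil1/\epsilon_k\rceil$ and
$$
\big\|R_k^{-1/2}\big(\psi_k(i)-\hat\psi_k(i)\big)\big\|>\mu_k\sigma_k\theta_k.\tag{3}
$$
This rule is admissible.

**Theorem 2 (Sharpness).** Let Assumption 1 hold with a constant deterministic parameter and $w_k(0)=\bar\psi_k(0)=w^\circ$ for all $k$. Fix numbers $r_k\in(0,1/\tau_k]$ and $T=t\ge\max_k4/r_k$, and take $\omega\equiv1$. There are thresholds $\theta_k$ such that, for all sufficiently small step sizes, rule (3) meets the budgets $r_k$ and
$$
J\succeq\frac cM\,T\sum_kr_kL_k\Big(\frac1{\epsilon_k}+L_k\Big)\frac{R_k}{\sigma_k^2}.
$$

*Proof.* See Appendix C.

**Remark 1.** For fixed $M$, the best possible order is therefore $L_k/\epsilon_k+L_k^2$ samples per broadcast. The first term comes from selecting rare sums of about $1/\epsilon_k$ samples. The second comes from selecting single samples whose regressor and noise are both large.

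### C. Steady-State MSD Analysis

**Assumption 2.** All nodes have $R_k=\lambda I$, $\sigma_k=\sigma$ and $a_{kk}>0$. The parameter follows $w^\circ(i)=w^\circ(i-1)+q(i)$ from a deterministic start, with i.i.d. increments $q(i)\sim\mathcal N(0,\sigma_q^2I)$.

Put
$$
\mathrm{MSD}(i)=\frac1N\sum_k\mathbb E\|w^\circ(i)-w_k(i)\|^2,\qquad \mathrm{MSD}^\star=\frac{M\sigma_q\sigma}{\sqrt{N\lambda}}.
$$
The network **runs at rate** $r\in(0,1]$ if, for every $T$, every sufficiently late window of length $T$ contains at most $N(rT+1)$ broadcasts in expectation. This holds if the expected network triggering rate $N^{-1}\sum_k\mathbb E\gamma_k(i)$ of [1] has limit superior at most $r$. It also holds for periodic broadcasting with period at least $1/r$.

**Theorem 3 (MSD Floor).** Let Assumptions 1 and 2 hold, and fix $A,M,\lambda,\sigma$ and $r$. Put
$$\epsilon=\min_k\epsilon_k,\qquad \tau=M+\frac1\epsilon,\qquad L=1+\log^+\frac1{r\tau},\qquad \eta^\star=\min\{1,\,rL(\tau+L)\}.$$
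For all sufficiently small $\sigma_q$, every choice of constant step sizes and admissible rule that runs at rate $r$ satisfies
$$
\liminf_{i\to\infty}\mathrm{MSD}(i)\ge c\,\frac{\mathrm{MSD}^\star}{\sqrt{\eta^\star}}.
$$

*Proof.* See Appendix D.

**Proposition 1 (Periodic Broadcasting).** Let Assumptions 1 and 2 hold. Let $A$ be symmetric and irreducible, with $a_{kk}=a=1-\epsilon$ for all $k$, and let all nodes broadcast exactly at the multiples of $P$. With a suitable common step size, as $\sigma_q\to0$,
$$
\limsup_{i\to\infty}\mathrm{MSD}(i)=(1+o(1))\frac{\mathrm{MSD}^\star}{\sqrt{\eta_P}},\qquad \eta_P=\frac{(1+a)(1-a^P)}{P(1-a)(1+a^P)}.\tag{4}
$$

*Proof.* See Appendix E.

Since $\eta_1=1$, the benchmark $\mathrm{MSD}^\star$ is the first-order MSD of ATC with a tuned step size. In general,
$$\eta_P\ge\frac{\tanh(P\epsilon/2)}{P\epsilon}\ge0.46\min\Big\{1,\frac1{P\epsilon}\Big\}.$$
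Taking $P=\lceil1/r\rceil\le2/r$ gives the following.

**Corollary 1.** Let the data and weights be as in Proposition 1. Let $\mathrm{MSD}_{\rm opt}$ be the infimum of $\limsup_i\mathrm{MSD}(i)$ over constant step sizes and admissible rules at rate $r$. For all sufficiently small $\sigma_q$,
$$
\frac c{\sqrt{\eta^\star}}\le\frac{\mathrm{MSD}_{\rm opt}}{\mathrm{MSD}^\star}\le3\max\Big\{1,\sqrt{\frac\epsilon r}\Big\}.
$$

For fixed $M$, we have $\eta^\star\to0$ as $r/\epsilon\to0$. The loss relative to ATC is therefore bounded if and only if $r/\epsilon$ is bounded away from zero.

## V. Numerical Example

The table evaluates (4) at $P=10$, a 90% saving in broadcasts. The entries are first-order values from the formula, not simulations.

| Self-weight $a$ | $\eta_{10}$ | MSD above ATC |
|---|---|---|
| $1/3$ | 0.20 | 3.5 dB |
| $1/2$ | 0.30 | 2.6 dB |
| $0.9$ | 0.92 | 0.2 dB |

Metropolis weights on a regular graph have $\epsilon\ge1/2$. By Corollary 1, no admissible rule keeps their loss bounded as $r\to0$. The lazy weights $(1-r)I+rA$ do so even with a clock, provided the drift is slow enough. Our constants are not optimized, so Theorem 3 describes scaling and does not predict the particular losses simulated in [1].

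## VI. Conclusion

For Gaussian data, small constant step sizes and fixed dimension, we have determined the order of the largest Fisher information that an EB-ATC broadcast can carry under an admissible rule. In the tracking setting of Corollary 1, the self-weight fixes the triggering rate needed to keep the MSD within a constant factor of that of ATC. The limit comes from the combination step in (1). It does not apply to average-preserving updates such as [12], which do not multiply a silent node's own iterate by $a_{kk}$.

Two gaps remain. Theorem 2 concerns the information in the broadcasts, and we have not shown that the iterates of (1) can convert its logarithmic gains into lower MSD. We have also not determined the exact dependence on $M$.

## Appendix A: Proof of Lemma 1

Let $Z=\langle W,\nu\rangle$. Off $\mathcal D$, and wherever $W=0$, take $Y=Z$. There it has conditional mean zero and conditional variance $\|W\|^2$ given $\mathcal F_{i_0}$. We now work on the remaining event, which belongs to $\mathcal U$.

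Let $\mathcal G$ be generated by $\mathcal F_0$ and $\nu-ZW/\|W\|^2$. Then $\mathcal F_{i_0}\subseteq\mathcal G$, and $\zeta=Z/\|W\|$ is standard normal given $\mathcal G$. Let $\mathcal E$ be the event that node $k$ broadcasts in the interval, and put $p=\mathbb P(\mathcal E|\mathcal G)$.

Consider two noise sequences that differ by a multiple of $W$ and both lie in $\mathcal E^c$. The two runs agree up to time $i_0$. By induction through the interval, the other nodes behave identically in both runs, because node $k$ is silent in both. The difference in $\psi_k$ therefore obeys (2) and vanishes at $i_1$. The runs agree from then on, so their records coincide. Thus, on $\mathcal E^c$, the record is determined by $\mathcal G$.

Define
$$
Y=\mathbb E[Z\mid\mathcal G,\mathbf 1_{\mathcal E},Z\mathbf 1_{\mathcal E}]
=Z\mathbf 1_{\mathcal E}-\mathbf 1_{\mathcal E^c}\frac{\mathbb E[Z\mathbf 1_{\mathcal E}|\mathcal G]}{1-p},
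$$
omitting the last term if $p=1$. The conditioning variables determine the record on both $\mathcal E$ and $\mathcal E^c$, so $\mathbb E[Y|\mathcal O]=\mathbb E[Z|\mathcal O]$. Also $\mathbb E[Y|\mathcal G]=0$. The formula involves no $\nu_j$ with $j>i_1$, so $Y$ is $\mathcal F_{i_1}$-measurable.

Since $\mathbb Ee^{\zeta^2/4}=\sqrt2$, Jensen's inequality gives
$$\mathbb E[\zeta^2\mathbf 1_{\mathcal E}|\mathcal G]\le4p\log(\sqrt2/p).$$
For $p\le1/2$, Cauchy–Schwarz then yields
$$
\mathbb E[Y^2|\mathcal G]\le\frac{\|W\|^2}{1-p}\,\mathbb E[\zeta^2\mathbf 1_{\mathcal E}|\mathcal G]\le8\Omega\,p\log(e/p).
$$
For $p>1/2$, the final bound follows from $\mathbb E[Y^2|\mathcal G]\le\Omega$. To finish, use the tangent bound $p\log(e/p)\le p\log(1/\alpha)+\alpha$ and $\mathbb P(\mathcal E)\le\kappa$. ∎

## Appendix B: Proof of Theorem 1

### 1) Reduction to one node

The noise sequences $v_1,\dots,v_N$ are independent given $\mathcal U$ and $w^\circ(\cdot)$. Given these and $\mathcal H(i-1)$, the triple $(\psi_k(i),\gamma_k(i),\bar\psi_k(i))$ is a function of $v_k$ alone. Revealing a separate function of each sequence preserves conditional independence. By induction, the sequences are independent given $\mathcal O$. Hence, for $k\ne\ell$,
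$$
\mathbb E\big[\mathbb E[S_k|\mathcal O]\,\mathbb E[S_\ell|\mathcal O]^{\mathsf T}\big]=\mathbb E[S_kS_\ell^{\mathsf T}]=0.
$$

Fix $k$, drop its index, and fix $h\ne0$. On the window, put $z_j=\omega_j\xi_j^{\mathsf T}R^{1/2}h/\|R^{1/2}h\|$. It suffices to prove
$$
\mathcal I:=\mathbb E\big(\mathbb E[\langle z,\nu\rangle|\mathcal O]\big)^2\le\eta T.
$$
Always $\mathcal I\le\mathbb E\|z\|^2\le T$. This also proves (a) and (b) when $r\tau\ge1$, so assume $r\tau<1$. Below we use only $a\le1-\epsilon$.

### 2) A steering estimate

Consider $b\ge16M$ consecutive steps, numbered $1,\dots,b$. Let $\Xi$ be the $b\times M$ matrix with rows $\xi_j^{\mathsf T}$. Call these steps *regular* if all singular values of $\Xi$ lie in $[\sqrt b/2,\,3\sqrt b/2]$.

The singular values of a standard Gaussian matrix lie within $\sqrt M+x$ of $\sqrt b$, except with probability $2e^{-x^2/2}$ [13, Thm. II.13]. Regularity therefore fails with probability at most $2e^{-b/32}$.

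Assume regularity. For any vectors $y_0,\dots,y_{b-1}$,
$$
\Big(\sum_j(\xi_j^{\mathsf T}Dy_{j-1})^2\Big)^{1/2}\le\|\Xi D\|_F\max_j\|y_j\|\le\tfrac32\sqrt b\,\|D\|_F\max_j\|y_j\|.\tag{5}
$$
Let $G_j=\sum_{l\le j}\xi_l\xi_l^{\mathsf T}$. In (2), apply the input
$$W_j=a\,\xi_j^{\mathsf T}Dy_{j-1}-a^j\xi_j^{\mathsf T}G_b^{-1}y_0.$$
For $j\ge1$ this gives $y_j=a^j(G_b-G_j)G_b^{-1}y_0$. Thus $y_b=0$ and $\|y_j\|\le9\|y_0\|$. By (5) and $y_0^{\mathsf T}G_b^{-1}y_0\le4\|y_0\|^2/b$,
$$
\|W\|\le\Big(\frac2{\sqrt b}+\frac{27}2\sqrt b\,\|D\|_F\Big)\|y_0\|.\tag{6}
$$

### 3) Good blocks

We will choose a block length $B$, a radius $\Lambda$ and a number $\alpha\in(0,1]$. A block of $B$ steps is *good* for an initial state $y_0$ if:

- (G1) some input of norm at most $18\sqrt B$ steers $y_0$ to zero over the block;
- (G2) the restriction of $z$ to the block has norm at most $\frac32\sqrt B$;
- (G3) the input $z$ steers $y_0$ to a state of norm at most $\Lambda$.

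We claim that, for every fixed $y_0$ with $\|y_0\|\le\Lambda$,
$$
\mathbb P(\text{the block is not good})\le C\alpha^2.\tag{7}
$$

*Case (a).* Take $B=\lceil64(\tau+L)\rceil$, $\Lambda=6B$ and $\alpha=r\tau$. The step-size condition gives $B\|D\|_F\le1/18$. The block is regular except with probability $2e^{-B/32}\le2\alpha^2$.

On a regular block, (6) gives (G1), and (G2) is immediate. Under the input $z$,
$$
y_j-a^jy_0=\sum_{l\le j}a^{j-l}\xi_l\big(z_l-a\,\xi_l^{\mathsf T}Dy_{l-1}\big).
$$
With $y^*=\max_j\|y_j\|$, inequality (5) bounds the norm of the right side by $\frac94B+\frac18y^*$. Hence $y^*\le10B$, and
$$\|y_B\|\le6Be^{-64}+\tfrac94B+\tfrac54B\le\Lambda.$$
This is (G3).

*Case (b).* Take $b=\lceil16M+64L'/\epsilon\rceil$, $B=2b$, $\Lambda=e^{\epsilon b/2}$ and $\alpha=r$. The step-size condition gives $\|D\|_F\le1$ and, for fixed $x$,
$$
\mathbb E\|(I-\xi_j\xi_j^{\mathsf T}D)x\|^2=\|x\|^2-2x^{\mathsf T}Dx+(M+2)\|Dx\|^2\le\|x\|^2.\tag{8}
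$$
Both halves of the block are regular except with probability $4e^{-b/32}$, and then (G2) holds.

For (G1), apply zero input on the first half. By (8), $\mathbb E\|y_b\|^2\le a^{2b}\Lambda^2\le e^{-\epsilon b}$. So $\|y_b\|\le1$ except with probability $e^{-\epsilon b}$. Applying (6) on the second half gives (G1).

Under the input $z$, we have $\mathbb E\|\xi_jz_j\|^2\le M+2$. Minkowski's inequality and (8) give $(\mathbb E\|y_B\|^2)^{1/2}\le1+B\sqrt{M+2}$. So (G3) fails with probability at most $(1+B\sqrt{M+2})^2e^{-\epsilon b}$.

Each of $M$, $1/\epsilon$ and $L'$ is at most $1/r$, so $(1+B\sqrt{M+2})^2\le Cr^{-5}$. Also $e^{-\epsilon b}\le r^{64}$ and $e^{-b/32}\le r^2$. This proves (7).

### 4) Splitting the score

Divide the window into consecutive blocks $I_1,\dots,I_m$ of length $B$, the last possibly shorter. Let $z^{(n)}$ be the restriction of $z$ to $I_n$. We construct states $x_n$ and inputs $f_n,g_n$ supported on $I_n$, starting from $x_0=0$ and $g_0=0$.

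- If $n<m$ and $I_n$ is good for $x_{n-1}$, let $f_n$ be the minimum-norm input that steers $x_{n-1}$ to zero. Put $g_n=z^{(n)}-f_n$, and let $x_n$ be the state to which $z^{(n)}$ steers $x_{n-1}$.
- Otherwise, put $f_n=z^{(n)}$, $g_n=0$ and $x_n=0$.

All these objects are $\mathcal U$-measurable. In both cases $\|x_n\|\le\Lambda$ and $\|g_n\|\le20\sqrt B$, and by linearity $g_n$ steers zero to $x_n$. The state $x_{n-1}$ is independent of the regressors in $I_n$, so (7) applies for $n<m$.

Put $W^{(n)}=g_{n-1}+f_n$, supported on $I_{n-1}\cup I_n$, where $I_0$ is empty. Since $g_m=0$,
$$\sum_{n=1}^mW^{(n)}=z.$$
Let $\mathcal D_n$ be the event that the first case occurs at block $n$. On $\mathcal D_n$, the input $W^{(n)}$ is closed and has norm at most $38\sqrt B$. Off $\mathcal D_n$, we have $\|W^{(n)}\|^2\le400B+\|z^{(n)}\|^2$.

Since $\mathbb E\|z^{(n)}\|^4\le3B^2$, Cauchy–Schwarz and (7) give
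$$\mathbb E\big[\|W^{(n)}\|^2\mathbf 1_{\mathcal D_n^c}\big]\le CB\alpha\qquad(n<m).$$
For the last block, $\mathbb E\|W^{(m)}\|^2\le CB$.

Apply Lemma 1 to each $W^{(n)}$ to obtain $Y_n$. The even-indexed $Y_n$ are martingale differences, and so are the odd-indexed ones. Each broadcast lies in at most two of the intervals, and $m-1\le T/B$. With $K$ the expected number of broadcasts of the node in the window,
$$
\mathcal I\le\mathbb E\Big(\sum_nY_n\Big)^2\le2\sum_n\mathbb EY_n^2\le C\big(BK\log(1/\alpha)+T\alpha+B\big).
$$
Now $K+1\le rT$ and $\alpha\le rB$, so $\mathcal I\le CTrB\log(e/\alpha)$. The two choices of $(B,\alpha)$ give (a) and (b). ∎

## Appendix C: Proof of Theorem 2

Fix a node and drop its index. Let $P=\lceil1/\epsilon\rceil\le\tau$, and call the multiples of $P$ up to $T$ *test times*. Their number lies between $T/(2P)$ and $T/P$. Put $p=rP/2\le1/2$, so that $\log(1/p)\ge L\log2$.

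### 1) The small-step limit

By (1),
$$
\frac{R^{-1/2}(\psi(i)-\hat\psi(i))}{\mu\sigma}=X(i)+\frac1\sigma\sum_{j\le i}a^{i-j}\xi_j\,u(j)^{\mathsf T}\big(w^\circ-w(j-1)\big),
$$
where $X(i)=\sum_{j\le i}a^{i-j}\xi_j\nu_j$.

For fixed $T$ and step sizes at most one, all errors are bounded by $\max_k\mu_k$ times a fixed polynomial in the norms of the regressors and noises. This holds whatever the triggering decisions are. So the left side converges to $X(i)$ almost surely as the step sizes tend to zero, with domination in every $L^p$ space of finite exponent.

Given $\nu$, we have $X(i)\sim\mathcal N(0,Q_iI)$ with $Q_i=\sum_{j\le i}a^{2(i-j)}\nu_j^2$. In particular, $\|X(i)\|$ has a continuous law. Choose $\theta$ so that $\mathbb P(\|X(i)\|>\theta)$ averages to $p$ over the test times. The limiting expected number of broadcasts lies in $[rT/4,\,rT/2]$. Since $rT\ge4$, the budget holds for small step sizes.

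### 2) The size of the threshold

For a standard normal $\zeta$, define $\chi(x)$ by $\mathbb P(\zeta^2>\chi(x))=x$. Then $\chi(x)\ge c\log(1/x)$ for $x\le3/4$.

At a test time, $\mathbb EQ_i\ge(1-e^{-2})/(2\epsilon)$. By convexity,
$$\mathbb E\big[(Q_i/\mathbb EQ_i)^{-1/4}\big]\le\mathbb E|\zeta|^{-1/2}<\infty.$$
Hence $\mathbb P(Q_i\ge c/\epsilon)\ge2/3$. Also $Q_i\ge\nu_i^2$, and $\|X(i)\|^2\ge Q_i\zeta^2$ for a standard normal $\zeta$ independent of $\nu$.

It follows that $\|X(i)\|^2$ exceeds each of $(c/\epsilon)\chi(3p/2)$ and $\chi(\sqrt p)^2$ with probability at least $p$. Therefore
$$\theta^2\ge cL(1/\epsilon+L).$$

### 3) A statistic correlated with the score

Let $g(x)=x\mathbf 1\{\|x\|>\theta\}$. With sums over the test times, put
$$F=\sum_ig(X(i)),\qquad V=\sum_i\mathbb E\|g(X(i))\|^2\ge\theta^2rT/4.$$
For $\Sigma=\sum_{j\le T}\xi_j\nu_j$, Gaussian regression gives
$$
\mathbb E[\Sigma\mid X(i),\nu]=\frac{\sum_{j\le i}a^{i-j}\nu_j^2}{Q_i}\,X(i).
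$$
The scalar factor is at least one, so $\mathbb E[\Sigma^{\mathsf T}F]\ge V$.

Write $f(Q_i)=\mathbb E[\|g(X(i))\|^2|\nu]$. Both $f(Q)$ and $f(Q)/Q$ are nondecreasing. Given $\nu$ and $i<j$, the standardized vectors $X(i),X(j)$ have cross-covariance $\rho I$, where $\rho=a^{j-i}\sqrt{Q_i/Q_j}$.

Gebelein's inequality [14] states that centered square-integrable functions of two such Gaussian vectors have correlation at most $|\rho|$ in absolute value. Since $g$ is odd,
$$
\big|\mathbb E[g(X(i))^{\mathsf T}g(X(j))|\nu]\big|\le a^{j-i}\sqrt{\frac{Q_i}{Q_j}f(Q_i)f(Q_j)}\le a^{j-i}\big(f(Q_i)+f(Q_j)\big).
$$
The last step uses monotonicity of $f$ if $Q_i\le Q_j$, and of $f(Q)/Q$ otherwise. Since $a^P\le1/e$,
$$\mathbb E\|F\|^2\le\Big(1+\frac4{e-1}\Big)V\le4V.$$
By rotation invariance, $\mathbb E[\Sigma F^{\mathsf T}]$ and $\mathbb E[FF^{\mathsf T}]$ are multiples of $I$. The first multiple is at least $V/M$, and the second is at most $4V/M$.

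### 4) The information bound

Restore the node indices. Let $F_k^\mu$ be $F_k$ computed from the actual normalized innovations. It is a function of the broadcasts. Put $\Phi=\sum_kR_k^{1/2}F_k^\mu/(4\sigma_k)$. Expanding the second moment of $\mathbb E[S|\mathcal O]-\Phi$ gives
$$J\succeq\mathbb E[S\Phi^{\mathsf T}+\Phi S^{\mathsf T}-\Phi\Phi^{\mathsf T}].$$
Here $S=\sum_kR_k^{1/2}\Sigma_k/\sigma_k$, and the pairs $(\Sigma_k,F_k)$ are centered and independent across nodes. By dominated convergence, the right side tends to a matrix that is at least
$$\sum_k\frac{V_k}{4M}\,\frac{R_k}{\sigma_k^2}.$$
The bounds on $V_k$ and $\theta_k$ complete the proof. ∎

## Appendix D: Proof of Theorem 3

Let $\mu_0=1/(1200\lambda\sqrt M(\tau+L))$, and suppose first that some $\mu_k>\mu_0$. The estimate $w_k(i)$ equals $a_{kk}\mu_ku_k(i)v_k(i)$ plus terms that do not involve $v_k(i)$. Hence
$$\mathrm{MSD}(i)\ge a_{kk}^2\mu_0^2\sigma^2M\lambda/N.$$
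This exceeds the claimed bound for small $\sigma_q$. We may therefore assume that all $\mu_k\le\mu_0$.

Put $T_0=\sigma/(\sigma_q\sqrt{N\lambda\eta^\star})$ and $T=\lceil T_0\rceil$. For small $\sigma_q$, we have $1/r\le T\le2T_0$. Take a sufficiently late window, with $\omega_i=(i-t+T)/T$.

Let $K_k$ be the expected number of broadcasts of node $k$ in the window. The budgets $r_k=\max\{r,(1+K_k)/T\}$ satisfy $\sum_kr_k\le4Nr$. Using the common value $\epsilon$ for all nodes, we have $L_k\le L$, so Theorem 1(a) applies. Together with the choice $\eta_k=1$, it gives
$$
\operatorname{Tr}J\le CMTN\eta^\star\lambda/\sigma^2.\tag{9}
$$

Let $Z=(T\sigma_q^2)^{-1}\sum_{i=t-T+1}^tq(i)$. Given $\mathcal U$, both $Z$ and $S$ have covariance $\omega_iu_\ell(i)$ with each $d_\ell(i)$ in the window, and covariance zero with earlier data. So the centered Gaussian vector $Z-S$ is conditionally independent of all data up to time $t$.

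The error $e=w^\circ(t)-w_k(t)$ is square-integrable and $\mathcal O$-measurable. Consequently,
$$
\mathbb E\big[e^{\mathsf T}(Z-\mathbb E[S|\mathcal O])\big]=\mathbb E[e^{\mathsf T}(Z-S)]=\mathbb E[w^\circ(t)^{\mathsf T}Z]=M.
$$
Also $\mathbb E[Z^{\mathsf T}\mathbb E[S|\mathcal O]]=\mathbb E[Z^{\mathsf T}S]=0$. Cauchy–Schwarz and (9) now give
$$
\mathbb E\|e\|^2\ge\frac{M^2}{M/(T\sigma_q^2)+\operatorname{Tr}J}\ge cM\sigma_q^2T_0=c\,\frac{\mathrm{MSD}^\star}{\sqrt{\eta^\star}}.
$$
This holds for every node and all large $t$. ∎

## Appendix E: Proof of Proposition 1

Let $s_1=\sum_{j=0}^{P-1}a^j$ and $s_2=\sum_{j=0}^{P-1}a^{2j}$, and take
$$\mu=\frac{\sigma_q}\sigma\sqrt{\frac{NP}{\lambda s_2}}.$$
The implied constants below may depend on everything except $\sigma_q$.

Stack the errors $w^\circ(nP)-\psi_k(nP)$ into a vector $x_n$. Iterating (1) over one period gives
$$x_{n+1}=\mathcal B_nx_n+\zeta_n,\qquad n\ge1.$$
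The pairs $(\mathcal B_n,\zeta_n)$ are i.i.d. and independent of $x_n$, and $\mathbb E[\zeta_n|\mathcal B_n]=0$. In $L^2$, we have $\mathcal B_n-\mathbb E\mathcal B_n=O(\mu)$, and the $k$-th block of $\zeta_n$ is
$$
\sum_{j=1}^Pq(nP+j)-\mu\sum_{j=1}^Pa^{P-j}u_k(nP+j)v_k(nP+j)+O(\mu^2).
$$
With $\varrho=1-\mu\lambda$,
$$
\mathbb E\mathcal B_n=\Big[(\varrho a)^PI+\varrho\,\frac{1-(\varrho a)^P}{1-\varrho a}(A-aI)\Big]\otimes I_M.
$$
This matrix is symmetric. Its eigenvalue on consensus vectors is $\beta=1-\mu\lambda s_1+O(\mu^2)$. Its other eigenvalues stay bounded away from one in modulus, because $A$ is irreducible and $a>0$.

Thus $\mathbb E[\mathcal B_n^{\mathsf T}\mathcal B_n]\preceq(\beta^2+O(\mu^2))I$, so $\mathbb E\|x_n\|^2=O(\mu)$ for large $n$. The component of $x_n$ orthogonal to consensus contracts by a fixed factor and has second moment $O(\mu^2)$ for large $n$. The network average $\bar x_n$ then satisfies
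$$
\mathbb E\|\bar x_{n+1}\|^2=\beta^2\,\mathbb E\|\bar x_n\|^2+M\Big(P\sigma_q^2+\frac{\mu^2\lambda\sigma^2s_2}N\Big)+O(\mu^3).
$$
Within a period, each $w^\circ(i)-w_k(i)$ differs from $\bar x_n$ by $O(\mu)$ in $L^2$. Therefore
$$
\limsup_i\mathrm{MSD}(i)=\frac{M\big(P\sigma_q^2+\mu^2\lambda\sigma^2s_2/N\big)}{2\mu\lambda s_1}+O(\mu^{3/2}).
$$
Substituting $\mu$ gives (4), with $\eta_P=s_1^2/(Ps_2)$. ∎

## References

[1] Y. Wang, W. P. Tay and W. Hu, "An event-based diffusion LMS strategy," arXiv:1803.00368, 2018.

[2] F. S. Cattivelli and A. H. Sayed, "Diffusion LMS strategies for distributed estimation," *IEEE Trans. Signal Process.*, vol. 58, 2010.

[3] X. He, Y. Xing, J. Wu and K. H. Johansson, "Event-triggered distributed estimation with decaying communication rate," arXiv:2103.06035, 2021.

[4] Z. Zhai, X. Yuan, W. Ni, X. Wang, R. Zhang and G. Y. Li, "Event-triggered gossip for distributed learning," arXiv:2602.19116, 2026.

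[5] G. Fellouris, "Asymptotically optimal parameter estimation under communication constraints," *Ann. Statist.*, vol. 40, 2012.

[6] Y. Yilmaz and X. Wang, "Sequential decentralized parameter estimation under randomly observed Fisher information," arXiv:1211.3720, 2012.

[7] E. J. Msechu and G. B. Giannakis, "Sensor-centric data reduction for estimation with WSNs via censoring and quantization," *IEEE Trans. Signal Process.*, vol. 60, 2012.

[8] L. P. Barnes, Y. Han and A. Özgür, "Lower bounds for learning distributions under communication constraints via Fisher information," *J. Mach. Learn. Res.*, vol. 21, 2020.

[9] M. Hairer and J. C. Mattingly, "Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing," *Ann. of Math.*, vol. 164, 2006.

[10] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, 1995.

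[11] J. Wu, Q.-S. Jia, K. H. Johansson and L. Shi, "Event-based sensor data scheduling: Trade-off between communication rate and estimation quality," *IEEE Trans. Autom. Control*, vol. 58, 2013.

[12] N. Singh, D. Data, J. George and S. Diggavi, "SPARQ-SGD: Event-triggered and compressed communication in decentralized stochastic optimization," arXiv:1910.14280, 2019.

[13] K. R. Davidson and S. J. Szarek, "Local operator theory, random matrices and Banach spaces," in *Handbook of the Geometry of Banach Spaces*, vol. 1, 2001.

[14] H. Gebelein, "Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung," *Z. Angew. Math. Mech.*, vol. 21, 1941.
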